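# ADVANTAGE VARIANCE SEPARATION: A PROOF WITHOUT TAIL BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main guarantee of *Process Coherence Games for Code Alignment* states that the advantage variance of binary-reward GRPO vanishes with the success probability, while PC-GRPO retains variance $\Omega(1/K)$ on count-separated groups of size $K$. The difficulty is that the PC-GRPO reward table is defined implicitly, by a minimax program that controls only its binomial averages. The existing proof uses a second-order estimate of the logarithm, three exponential tail bounds, and an estimate of the smallest table entry. We give a short, self-contained proof that needs none of these. It compares the table with the add-one estimator, then applies the mean value theorem to the inequality $\mathbb E[(X-k)(h_X-h_k)]\ge0$, which holds for every monotone table $h$. The hypotheses and conclusions are retained in full. The argument also shows that a group of size $\mathcal O(1/\alpha)$ suffices at a fixed separation ratio, where $\alpha$ is the fraction of candidates in the dominant mode.

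## 1 INTRODUCTION

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) learns from reward differences within a group of sampled programs. Under pass/fail rewards, a group of failures has no such differences. PC-GRPO (Anonymous, 2027) instead scores a program by how many peers share its outputs. We call that work the *source paper*. Its central result, *Advantage Variance Separation* (Theorem 3 there), says that this score can separate candidates even when all of them are wrong.

**The Problem.** An output shared by $x$ of $M$ peers receives a score $h_x$ from a monotone table. The table is optimized so that $\mathbb E[h_X]$ approximates $\log p$ when $X\sim\mathrm{Bin}(M,p)$. The theorem, however, concerns individual entries: for large $a$ and $b\le a/c$, it needs $h_a-h_b\ge\frac12\log c$. A proof must estimate the averages and then recover the entries from them.

**The Idea of the Solution.** Monotonicity gives $(X-k)(h_X-h_k)\ge0$ for every value of $X$, so atypical values need no separate treatment. Taking expectations compares $h_k$ with a binomial average, up to an error governed by the derivative of that average. We may choose where to evaluate the derivative, and the mean value theorem supplies a point where it is small.

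**Theoretical Justification.** This idea yields the following.

1. **A Simpler Proof:** Two elementary lemmas (Lemmas 2 and 3) replace both the concentration argument of the source paper and the stability theorem on which it depends (Theorem 15 there).
2. **A Threshold on Counts:** The reward gap appears once the dominant count exceeds a constant depending only on $c$, however large the group is (Theorem 1).

**Related Work.** *Minimax rewards* were introduced by Mohri et al. (2026). The monotone version and the only earlier proof of the theorem known to us are in the source paper. We keep its outer structure: bound the optimum by a feasible table, and reduce the reward gap to one test. *Add-one smoothing* is due to Laplace. Its analysis through a negative binomial moment is classical (Chao & Strawderman, 1972; see also Mourtada & Gaïffas, 2022, for its logarithmic risk).

*De-Poissonization* recovers a sequence from its Poisson averages. Johansson (1998, Lemma 2.5) does so for monotone sequences by controlling tails, much as the source paper does for binomial averages. Closest to our approach, Zacharovas (2025, Corollary 1.3) controls the error for a monotone sequence by the derivative of its Poisson transform at the index in question, without assuming boundedness. We use a binomial inequality with a free evaluation point, since only approximate values of the transform are available.

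*Testing monotonicity against a fixed point* is a standard device, familiar from Chebyshev's association inequality and from Minty (1962). The derivative formula we use is standard for Bernstein polynomials (Lorentz, 1953). The *binary-reward variance* formula is also well known (see, e.g., Ellison et al., 2026). Our contribution is to combine these tools into a shorter proof. Appendix B compares the two arguments.

## 2 PROBLEM FORMULATION

**The Minimax table.** Let $K\ge2$ and $M=K-1$. For $g=(g_0,\dots,g_M)\in\mathbb R^K$, put
$$P_g(p)=\sum_{x=0}^M g_x\binom Mx p^x(1-p)^{M-x}.$$
Throughout, $h$ is any solution of
$$\min_{g_0\le g_1\le\cdots\le g_M\le0}\ \ \sup_{0<p\le1}\ p\,\bigl|P_g(p)-\log p\bigr|.\tag{1}$$
This is program (13) of the source paper, which writes $c_x^*$ for $h_x$. A solution exists because the feasible set is closed and the objective is continuous and coercive. We parametrize the averages of $h$ by the mean count:
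$$F(t)=P_h(t/M)=\mathbb E[h_X],\qquad X\sim\mathrm{Bin}(M,t/M).$$

**Rewards and advantages.** The filtered group consists of $K$ programs, each run on $N$ tests. Let $X_j(y)$ count the other programs whose output on test $j$ equals that of $y$. For $\beta>0$, the PC-GRPO reward is
$$R(y)=\frac\beta N\sum_{j=1}^N h_{X_j(y)}.$$
With $\bar R$ the group mean, the advantage is $\hat A_{\rm PC}(y)=R(y)-\bar R$, and $\mathrm{Var}[\hat A_{\rm PC}]=\frac1K\sum_y\hat A_{\rm PC}(y)^2$. The advantage $\hat A_{\rm GRPO}$ and its variance are defined in the same way from pass/fail rewards.

**Count separation.** For $\alpha>0$ and $c>1$, a group is *$(\alpha,c)$-separated* if both of the following hold.

- A set $S$ of at least $\alpha K$ programs agrees on every test, and its common output is a plurality on each test.
- Some program $y'$ and test $j^*$ satisfy $X_{j^*}(y')\le X_{j^*}(y)/c$ for $y\in S$.

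## 3 THEORETICAL ANALYSIS

We state the theorem first, followed by the two estimates behind it. All proofs are in Appendix C.

### 3.1 Cold-Start Gradient Signal

**Theorem 1 (Advantage Variance Separation).**

1. *If $K$ traces are drawn independently, each correct with probability $\eta$, then*
$$\mathbb E\bigl[\mathrm{Var}[\hat A_{\rm GRPO}]\bigr]=\frac{K-1}{K}\,\eta(1-\eta),$$
*which tends to $0$ with $\eta$. If every trace fails, all centered advantages are $0$, and all standardized advantages are $0/0$, masked to $0$.*

2. *For every $c>1$ there is a constant $a_0(c)$ such that every $(\alpha,c)$-separated group of size $K\ge K_0(c,\alpha):=(a_0(c)+1)/\alpha$ satisfies*
$$R(y)-R(y')\ge\frac{\beta\log c}{2N}\quad(y\in S),\qquad \mathrm{Var}[\hat A_{\rm PC}]\ge\frac{\max\{\alpha,1/2\}}{K}\left(\frac{\beta\log c}{2N}\right)^2.$$
*For fixed $c$, $N$ and $\beta$, the variance is thus $\Omega(1/K)$ for every $\eta$, including $\eta=0$.*

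The source paper obtains the same reward gap, and the same variance bound with $\alpha$ in place of $\max\{\alpha,1/2\}$.

### 3.2 From Binomial Averages to Table Entries

Optimality in (1) is used only for the first estimate.

**Lemma 2 (Accuracy of the Averages).** *For $0<t\le M$, we have $|F(t)-\log(t/M)|\le1/t$.*

Monotonicity converts this into a gap between entries.

**Lemma 3 (Gap Between Entries).** *Let $c>1$, and let $a,b\in\{0,\dots,M\}$ satisfy $b\le a/c$. For every real $d\ge1$ with $2(d+1)\le(1-1/c)a$,*
$$h_a-h_b\ \ge\ \log\frac{a-d-1}{a/c+d+1}-\frac{14}{d}.\tag{2}$$

The right side of (2) does not involve $M$. With $d=\sqrt a$, it tends to $\log c$ as $a\to\infty$.

## 4 CONCLUSION

Advantage variance separation follows from a comparison with the add-one table and one expectation of a nonnegative product. Avoiding tail estimates also removes the need to bound the smallest table entry. As a result, the threshold for a reward gap depends on the dominant count and the separation ratio alone.

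## A LIMITATIONS

**Scope.** As in the source paper, Part (2) concerns exact leave-one-out counts in the filtered group. It shows that the rewards differ, but not that correct programs are favored.

**Small Groups.** The constants are not optimized, and the explicit threshold in Remark 4 is far above the training group size of 16. At such sizes one still needs a numerical check of the table, as in Table 2 of the source paper.

## B COMPARISON WITH THE EARLIER PROOF

The comparison includes the parts of the source paper's Theorem 15 that its Theorem 3 invokes.

| Step | Source paper (Appendix F.2) | This proof |
|---|---|---|
| Accuracy of the averages | Add-half table, Jensen's inequality, a second-order logarithm bound, an event split with a Chernoff bound, and a separate case $p<1/M$ | Add-one table and $1-1/w\le\log w\le w-1$ |
| Smallest entry | Proves $\lvert h_0\rvert=\mathcal O(\log M)$ | Not needed |
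| Individual entries | Two Hoeffding arguments, one using $h\le0$ and one using the bound on $h_0$ | One inequality, (4), for both directions |
| Dominant count required | More than $\sqrt{M\log M}$ | At least a constant $a_0(c)$ |

## C THEORETICAL ANALYSIS: PROOFS

### C.1 Accuracy of the Averages

*Proof of Lemma 2.* The table $g_x=\log\frac{x+1}{K}$ is feasible in (1). Fix $p\in(0,1]$, let $X\sim\mathrm{Bin}(M,p)$, and set $W=\frac{X+1}{Kp}$. Then $P_g(p)-\log p=\mathbb E[\log W]$. Since $\frac{K}{x+1}\binom Mx=\binom K{x+1}$,
$$\mathbb E[1/W]=1-(1-p)^K\le1,\qquad\text{while}\qquad \mathbb E[W]=\frac{Mp+1}{Kp}\le1+\frac1{Kp}.$$
Taking expectations in $1-1/W\le\log W\le W-1$ gives $0\le P_g(p)-\log p\le\frac1{Kp}$. The objective in (1) is therefore at most $1/K$ at $g$, and hence at the minimizer $h$. At $p=t/M$, this gives $|F(t)-\log(t/M)|\le\frac{M}{Kt}\le\frac1t$. □

### C.2 Gap Between Entries

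*Proof of Lemma 3.* Let $0<t<M$ and $X\sim\mathrm{Bin}(M,t/M)$. The logarithmic derivative of $\mathbb P[X=x]$ with respect to $t$ is
$$\frac xt-\frac{M-x}{M-t}=\frac{x-t}{t(1-t/M)}.$$
Hence $\mathbb E[(X-t)h_X]=t(1-t/M)F'(t)$. Since $h$ is nondecreasing and $\mathbb E[X]=t$, every $k\in\{0,\dots,M\}$ satisfies
$$0\le\mathbb E\bigl[(X-k)(h_X-h_k)\bigr]=t(1-t/M)F'(t)-(k-t)\bigl(F(t)-h_k\bigr).\tag{3}$$

For any real $s\in[1,M-1]$, the mean value theorem and Lemma 2 give a point $t\in(s,s+1)$ with
$$F'(t)=F(s+1)-F(s)\le\log\frac{s+1}{s}+\frac1s+\frac1{s+1}\le\frac3s.$$
At this point $0\le t(1-t/M)\le2s$, so (3) yields
$$(k-t)\bigl(F(t)-h_k\bigr)\le6\qquad\text{for every }k.\tag{4}$$

Choose such points $t_1\in(a/c+d,\ a/c+d+1)$ and $t_2\in(a-d-1,\ a-d)$. By the hypothesis on $d$, both intervals lie in $[d,a]\subseteq[1,M]$. Since $t_1-b>d$ and $a-t_2>d$, inequality (4) gives
$$h_b\le F(t_1)+\frac6d,\qquad h_a\ge F(t_2)-\frac6d.$$
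Subtract, and apply Lemma 2 at $t_1,t_2\ge d$:
$$h_a-h_b\ge\log\frac{t_2}{t_1}-\frac{14}d\ge\log\frac{a-d-1}{a/c+d+1}-\frac{14}d.\qquad\square$$

### C.3 Advantage Variance Separation

*Proof of Theorem 1.* **Part (1).** Binary rewards $r_1,\dots,r_K$ with mean $\bar r$ have empirical variance
$$\bar r(1-\bar r)=\frac1{K^2}\sum_{i\ne j}r_i(1-r_j).$$
Each of the $K(K-1)$ terms has expectation $\eta(1-\eta)$, which gives the formula. If all rewards are zero, so are the centered rewards and their standard deviation.

**Part (2).** Take $d=\sqrt a$ in Lemma 3. For large $a$ the hypothesis on $d$ holds, and the right side of (2) tends to $\log c$. Neither fact involves $M$. Hence there is $a_0(c)\ge1$ such that, for every $M$,
$$h_a-h_b\ge\tfrac12\log c\qquad\text{whenever }a_0(c)\le a\le M\text{ and }0\le b\le a/c.\tag{5}$$

Let $y\in S$. On test $j^*$ we have $X_{j^*}(y)\ge\alpha K-1\ge a_0(c)$, so (5) applies to $a=X_{j^*}(y)$ and $b=X_{j^*}(y')$. On every other test, plurality gives $X_j(y)\ge X_j(y')$, and so $h_{X_j(y)}\ge h_{X_j(y')}$. Summing over tests,
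$$\Delta:=R(y)-R(y')\ge\frac{\beta\log c}{2N}.$$

The $m=|S|$ members of $S$ share one advantage $z$, and $y'\notin S$ has advantage $z-\Delta$. Keeping only these programs and minimizing over $z$,
$$K\,\mathrm{Var}[\hat A_{\rm PC}]\ge mz^2+(z-\Delta)^2\ge\frac m{m+1}\Delta^2.$$
Finally, $\frac m{m+1}\ge\frac12$ because $m\ge1$, and $\frac m{m+1}\ge\frac mK\ge\alpha$ because $m+1\le K$. No step depends on whether any program is correct. □

The following remarks are not needed for the proof.

**Remark 4 (An Explicit Threshold).** One may take $a_0(c)=500c^3/(c-1)^2$. Put $\delta=1-1/c$, so that $\delta<1$ and $\delta\le\log c$. For $a\ge a_0(c)=500c/\delta^2$, define $d$ by $d+1=\delta a/(10c)$. Then $d\ge49/\delta$ and $2(d+1)\le\delta a$, so (2) gives
$$h_a-h_b\ge\log c+\log\frac{1-\delta/10}{1+\delta/10}-\frac{2\delta}7\ge\log c-\Bigl(\frac19+\frac1{10}+\frac27\Bigr)\delta\ge\frac12\log c.$$

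**Remark 5 (Dependence on $\alpha$).** For fixed $c$, the order $K_0=\mathcal O(1/\alpha)$ cannot be improved under the stated hypothesis. Let $\alpha\le1/2$, and take $K=\lfloor1/\alpha\rfloor$ programs with pairwise distinct outputs on every test. All counts are zero, so the group is $(\alpha,c)$-separated with $S$ a singleton. Its advantage variance is zero.
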